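# A short complexity proof for a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the iteration bound stated by Zhang, Chi, Zhang and Yang for their predictor-corrector algorithm for $P_*(\kappa)$-weighted linear complementarity problems. As in their paper, the weight vector $\omega$ is positive and the strictly feasible starting point satisfies $x^0s^0\ge\omega$. We make explicit two conventions used in their final estimates: the target stays on the segment from $x^0s^0$ to $\omega$, and the update parameter is bounded below. Examples show that the bound can fail without either one. The proof treats the corrector and the predictor as two instances of one step, and recovers the original range of the update parameter and the original constants from two elementary lemmas.

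**Keywords:** weighted linear complementarity problem; $P_*(\kappa)$-matrix; predictor-corrector algorithm; square-root direction; iteration bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a prescribed vector $\omega$. Potra [1] introduced it as a model for equilibrium problems such as the Fisher market. In [2] he extended the theory to sufficient problems, which correspond to the $P_*(\kappa)$-matrices of Kojima et al. [3].

Many interior-point algorithms (IPAs) for WLCP use the technique of Darvay [4], who applied Newton's method after taking square roots in the centering equation. Weighted versions of this direction appear in [5, 6], and Kheirfam [7] used it in a predictor-corrector (PC) IPA for unweighted $P_*(\kappa)$ problems. Zhang, Chi, Zhang and Yang [8] proposed a PC IPA of this type for $P_*(\kappa)$-WLCP. For $\omega>0$ and a strictly feasible start with $x^0s^0\ge\omega$, their main result [8, Theorem 12] is the iteration bound

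$$O\left((1+4\kappa')\sqrt n\,\log\frac{\frac{17}{16(1+4\kappa')}\max(x^0s^0)+\|x^0s^0-\omega\|}{\varepsilon}\right),\tag{1.1}$$

where $1+4\kappa'=(1+4\kappa)\max(x^0s^0)/\min\omega$. Their argument has eleven lemmas, three of them quoted from other papers. It includes two continuity arguments and the numerical check of a cubic inequality.

Later papers analyze related algorithms for $P_*(\kappa)$-WLCP [9–11], but we know of no other proof of this theorem. For the unweighted problem, Ma, Végh and Vladu [12] recently gave a short analysis of a different method, based on a modified Newton step.

In this paper we prove (1.1) under the hypotheses of [8] and two conventions that its final estimates use: the target remains on the segment from $x^0s^0$ to $\omega$, and the update parameter is at least $1/(8(1+4\kappa')\sqrt n)$. The first corrects one assignment in the printed algorithm (see Remark 1). Three observations shorten the proof.

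1. The damped predictor step is a full square-root step toward a suitable target, so one lemma covers both steps.
2. After scaling, this step produces the pair $(a+z,\,a-z)$ with $a>0$. Positivity therefore needs no continuity argument.
3. In a fixed neighborhood of the path, the residual $\|xs-\omega(t)\|$ satisfies a linear recursion. No scaled matrix or scaled proximity measure is needed.

The individual ingredients have earlier sources. Following targets in the space of the vectors $\sqrt{xs}$ is the framework of Jansen et al. [13]. The difference-of-squares identity for the corrector is Darvay's [4] and appears as (3.3) in [8]. Our bound on $z$ is the standard $P_*(\kappa)$ estimate of [3], and the unscaled residual was used by Potra [1, 2]. A factorization similar to that in observation 2 appears in [12, Sect. 3.1]. Our contribution is to combine these into a two-lemma proof. No result from these papers is assumed.

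Sect. 2 describes the problem and the two steps, and Sect. 3 contains the proof. Sect. 4 shows why the two conventions are needed, and Sect. 5 concludes.

Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\min u$, $\max u$ for the extreme entries of $u$.

## 2. The PC IPA for $P_*(\kappa)$-WLCP

### 2.1. The central path and the search directions

Let $\kappa\ge0$ and let $M\in\mathbb R^{n\times n}$ be a $P_*(\kappa)$-matrix, that is,

$$u^TMu+4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\ge0\qquad\text{for all }u\in\mathbb R^n.\tag{2.1}$$

Given $q\in\mathbb R^n$ and $\omega>0$, the $P_*(\kappa)$-WLCP is

$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0.$$

Put $\mathcal F^0=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$. A pair in $\mathcal F^0$ is an *$\varepsilon$-optimal solution* if $\|xs-\omega\|\le\varepsilon$.

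Throughout, $(x^0,s^0)\in\mathcal F^0$ satisfies $x^0s^0\ge\omega$. The central path is given by $xs=\omega(t)$, where

$$\omega(t)=\omega+tc,\qquad c=x^0s^0-\omega,\qquad 0<t\le1.\tag{2.2}$$

We use the constants

$$m=\min\omega,\qquad L=\max(x^0s^0),\qquad K=1+4\kappa'=\frac{(1+4\kappa)L}{m},\qquad \rho=\frac LK=\frac m{1+4\kappa}.$$

They satisfy

$$me\le\omega(t)\le Le,\qquad 0\le c\le Le,\qquad \rho\le m,\qquad 1+4\kappa\le K.\tag{2.3}$$

For $(x,s)\in\mathcal F^0$ and a vector $a>0$, Newton's method for the equation $\sqrt{xs}=a$ gives

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\sqrt{xs}\,\bigl(a-\sqrt{xs}\bigr).\tag{2.4}$$

We call the move from $(x,s)$ to $(x+\Delta x,s+\Delta s)$ the *step toward $a$*.

### 2.2. The corrector and predictor steps

The corrector of [8] is defined by $\Delta s=M\Delta x$ and

$$\frac{v\Delta x}{x}+\frac{v\Delta s}{s}=2(e-v),\qquad v=\sqrt{\frac{xs}{\omega(t)}}.$$

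Multiplying by $xs/v$ gives (2.4) with $a=\sqrt{\omega(t)}$. Thus the corrected point $(x^+,s^+)$ results from **the step toward $\sqrt{\omega(t)}$**.

In the same unscaled form, the predictor of [8, (2.10)–(2.12)] solves

$$\Delta^ps=M\Delta^px,\qquad s^+\Delta^px+x^+\Delta^ps=-2x^+s^+\tag{2.5}$$

and sets $(x^p,s^p)=(x^+,s^+)+\theta t(\Delta^px,\Delta^ps)$. Multiply (2.5) by $\theta t$ and compare with (2.4). The predictor is **the step from $(x^+,s^+)$ toward $(1-\theta t)\sqrt{x^+s^+}$**.

## 3. Analysis of the PC IPA

> **Algorithm 1.**
>
> **Input:** $\varepsilon>0$; $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge\omega$; update parameters $\theta_k\in(0,\frac12)$.
>
> Set $t_0=1$ and $k=0$. While $\|x^ks^k-\omega\|>\varepsilon$:
>
> 1. (Corrector) Obtain $(x^+,s^+)$ from $(x^k,s^k)$ by the step toward $\sqrt{\omega(t_k)}$.
> 2. (Predictor) Solve (2.5) and set $(x^{k+1},s^{k+1})=(x^+,s^+)+\theta_kt_k(\Delta^px,\Delta^ps)$.
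> 3. Set $t_{k+1}=(1-2\theta_k)t_k$ and increase $k$ by one.

The initial proximity condition of [8] holds automatically, since $x^0s^0=\omega(1)$.

**Remark 1.** This formulation differs from the printed one in two respects.

(a) The pseudocode of [8] overwrites the target $\omega(t)$ by $(1-2\theta t)\omega(t)$, while [8, Lemma 11] takes the target to be (2.2). These rules disagree in general, and the first need not lead to a solution (Example 1). We use (2.2).

(b) The statement of [8, Theorem 12] bounds $\theta$ only from above, while its proof uses $\theta\ge1/(8K\sqrt n)$. Some lower bound is necessary (Example 2). Theorem 3 covers every positive lower bound.

### 3.1. Feasibility of a step

**Lemma 1.** Let $(x,s)\in\mathcal F^0$ and $a>0$. Then (2.4) has a unique solution, and $(\hat x,\hat s)=(x+\Delta x,s+\Delta s)$ satisfies

$$\hat x\hat s\le a^2,\qquad \|\hat x\hat s-a^2\|\le(1+4\kappa)\,\bigl\|a-\sqrt{xs}\bigr\|^2.$$

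If $\hat x\hat s>0$, then $(\hat x,\hat s)\in\mathcal F^0$.

*Proof.* Put $d=\sqrt{x/s}$ and $p=a-\sqrt{xs}$. The second equation of (2.4) reads $\Delta x/d+d\Delta s=2p$. Any solution therefore has the form $\Delta x=d(p+z)$, $\Delta s=(p-z)/d$ for some vector $z$. Then $\Delta x\,(M\Delta x)=p^2-z^2\le p^2$, and (2.1) gives $\|p\|^2-\|z\|^2+4\kappa\|p\|^2\ge0$. Hence

$$\|z\|^2\le(1+4\kappa)\|p\|^2.\tag{3.1}$$

Taking $p=0$ shows that the homogeneous system has only the zero solution, so the square system (2.4) is uniquely solvable.

Since $x=d\sqrt{xs}$ and $s=\sqrt{xs}/d$, we have

$$\hat x=d(a+z),\qquad \hat s=(a-z)/d,\qquad \hat x\hat s=a^2-z^2.$$

Both inequalities follow, using (3.1) and $\|z^2\|\le\|z\|^2$. If $\hat x\hat s>0$, then $|z_i|<a_i$ for all $i$, so $\hat x,\hat s>0$. Finally, $\Delta s=M\Delta x$ gives $\hat s=M\hat x+q$. ∎

### 3.2. Convergence of the algorithm

Applying Lemma 1 twice controls a whole iteration.

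**Lemma 2.** Let $(x,s)\in\mathcal F^0$, $t\in(0,1]$ and $\theta\in(0,\frac12)$ satisfy

$$r:=\|xs-\omega(t)\|\le\frac\rho2,\qquad \tau:=\theta t\le\frac1{8K\sqrt n}.$$

Then $(x^+,s^+)$ and $(x^p,s^p)$ belong to $\mathcal F^0$, and with $t_p=(1-2\theta)t$,

$$\|x^ps^p-\omega(t_p)\|\le\frac r4+\frac{17}8\,\tau\sqrt n\,L\le\frac\rho2.\tag{3.2}$$

*Proof.* Write $w=\omega(t)$. By (2.3), both $w$ and $xs$ are at least $\frac m2e$, so $(\sqrt w+\sqrt{xs})^2\ge2me$. Lemma 1 with $a=\sqrt w$ gives $x^+s^+\le w\le Le$ and

$$\|x^+s^+-w\|\le(1+4\kappa)\left\|\frac{w-xs}{\sqrt w+\sqrt{xs}}\right\|^2\le\frac{r^2}{2\rho}\le\frac r4.\tag{3.3}$$

As $r/4<m$, we have $x^+s^+>0$, and hence $(x^+,s^+)\in\mathcal F^0$.

Next apply Lemma 1 at $(x^+,s^+)$ with $a=(1-\tau)\sqrt{x^+s^+}$. Since $(1+4\kappa)\tau\sqrt n\le\frac18$,

$$\|x^ps^p-(1-\tau)^2x^+s^+\|\le(1+4\kappa)\tau^2nL\le\frac18\,\tau\sqrt n\,L.\tag{3.4}$$

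The new target is $\omega(t_p)=w-2\tau c$. Both $c$ and $(1-\frac\tau2)w$ lie in $[0,L]^n$, so

$$\|(1-\tau)^2w-\omega(t_p)\|=2\tau\left\|c-\left(1-\tfrac\tau2\right)w\right\|\le2\tau\sqrt n\,L.\tag{3.5}$$

Adding (3.4), (3.5) and $(1-\tau)^2$ times (3.3) gives the first inequality of (3.2) by the triangle inequality. The second holds because $\tau\sqrt nL\le\rho/8$ and $\frac18+\frac{17}{64}<\frac12$. As $\rho/2<m$, (3.2) implies $x^ps^p>0$, so $(x^p,s^p)\in\mathcal F^0$ by Lemma 1. ∎

### 3.3. Complexity bound

**Theorem 3.** Let $M$ be a $P_*(\kappa)$-matrix, let $\omega>0$, and let $(x^0,s^0)\in\mathcal F^0$ satisfy $x^0s^0\ge\omega$. Suppose that

$$0<\theta_{\min}\le\theta_k\le\frac{2-t_k}{8(1+4\kappa')\sqrt n}\qquad\text{for all }k,\tag{3.6}$$

and put

$$C=\frac{17}{16(1+4\kappa')}\max(x^0s^0)+\|x^0s^0-\omega\|.$$

Then Algorithm 1 is well defined, all its points are strictly feasible, and

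$$\|x^ks^k-\omega\|\le C\,t_{k-1}\qquad(k\ge1).\tag{3.7}$$

For $0<\varepsilon<C$, it returns an $\varepsilon$-optimal solution after at most

$$1+\left\lceil\frac1{2\theta_{\min}}\log\frac C\varepsilon\right\rceil\tag{3.8}$$

iterations. In particular, for $\theta_{\min}=1/(8(1+4\kappa')\sqrt n)$ the bound (1.1) holds. For $\varepsilon\ge C$ no iteration is needed.

*Proof.* Let $r_k=\|x^ks^k-\omega(t_k)\|$, so that $r_0=0$. Since $t(2-t)\le1$, condition (3.6) gives

$$\theta_kt_k\le\frac1{8K\sqrt n},\qquad \theta_k\le\frac1{4K\sqrt n}\le\frac14.$$

By induction, Lemma 2 applies at every iteration. Thus all points lie in $\mathcal F^0$, and

$$r_{k+1}\le\frac{r_k}4+\frac{17}{32}\rho\,t_k,\qquad t_{k+1}\ge\frac{t_k}2.$$

If $r_k\le\frac{17}8\rho t_k$, which is true for $k=0$, then

$$r_{k+1}\le\frac{17}{16}\rho\,t_k\le\frac{17}8\rho\,t_{k+1}.$$

These inequalities therefore hold for all $k$. For $k\ge1$ we obtain

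$$\|x^ks^k-\omega\|\le r_k+t_k\|c\|\le\left(\frac{17}{16}\rho+\|c\|\right)t_{k-1}=C\,t_{k-1}.$$

This is (3.7), and (3.8) follows from $t_{k-1}\le\exp(-2\theta_{\min}(k-1))$.

For $\theta_{\min}=1/(8K\sqrt n)$, the count (3.8) is at most $2+4K\sqrt n\log(C/\varepsilon)$. If any iteration is performed, then $\varepsilon<\|c\|\le\sqrt nL$. In that case $C/\varepsilon\ge1+1/(K\sqrt n)$, so $K\sqrt n\log(C/\varepsilon)\ge\log2$ and the additive constant is absorbed in (1.1). ∎

The restriction $n\ge2$ of [8] was not needed.

## 4. Examples

The following examples justify Remark 1. They play no part in the proof of Theorem 3.

**Example 1.** Let $n=2$, $M=I$, $q=0$, $x^0=s^0=e$ and $\omega=(1,\frac12)^T$. Here $x=s$ on $\mathcal F^0$, and the step toward $a$ lands exactly at $(a,a)$. If iteration $k$ uses the target $w^k$, then

$$x^{k+1}s^{k+1}=(1-\theta_kt_k)^2w^k.$$

Under the literal rule $w^0=x^0s^0$, $w^{k+1}=(1-2\theta_kt_k)w^k$, every product $x^ks^k$ is a multiple of $e$. Hence $\|x^ks^k-\omega\|\ge1/(2\sqrt2)$ for all $k$, and the method never stops for smaller $\varepsilon$. With $w^k=\omega(t_k)$ and (3.6), the same formula gives $x^ks^k\to\omega$.

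**Example 2.** Take any instance with $x^0s^0\ne\omega$, any $0<\varepsilon<\|c\|$, and a constant $\theta_k=\theta\le1/(8K\sqrt n)$. Lemma 2 gives $r_{k+1}\le r_k/4+\frac{17}8\theta\sqrt nL$, so $r_k\le3\theta\sqrt nL$ for all $k$. Therefore

$$\|x^ks^k-\omega\|\ge(1-2\theta)^k\|c\|-3\theta\sqrt nL.$$

For each fixed $k$, the right side tends to $\|c\|>\varepsilon$ as $\theta\to0$. An upper bound on $\theta$ alone thus gives no iteration bound independent of $\theta$.

## 5. Conclusions

The corrector and the predictor of [8] are the same square-root Newton step with different targets. One estimate for this step and the triangle inequality give a linear recursion for the residual. For $\omega>0$ and a strictly feasible start with $x^0s^0\ge\omega$, and with the two conventions of Remark 1, this recursion yields strict feasibility and the bound (1.1) with its original constants.

## References

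1. F. A. Potra, Weighted complementarity problems—a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.
2. F. A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467–488.
3. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Springer, Berlin, 1991.
4. Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.*, **5** (2003), 51–92.
5. Z. Darvay, A weighted-path-following method for linear optimization, *Studia Univ. Babeş-Bolyai Inform.*, **47** (2002), 3–12.
6. M. Achache, A weighted-path-following method for the linear complementarity problem, *Studia Univ. Babeş-Bolyai Inform.*, **49** (2004), 61–73.
7. B. Kheirfam, A predictor-corrector interior-point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem, *Numer. Algor.*, **66** (2014), 349–361.
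8. L. Zhang, X. Chi, S. Zhang, Y. Yang, A predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *AIMS Math.*, **8** (2023), 9212–9229.
9. X. Chi, G. Wang, G. Lesaja, Kernel-based full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problem, *J. Optim. Theory Appl.*, **202** (2024), 108–132.
10. X. Chi, Y. Yang, J.-S. Chen, Complexity analysis of a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *J. Ind. Manag. Optim.*, **21** (2025), 731–750.
11. X. Chi, Y. Yang, J.-S. Chen, A novel corrector–predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems based on an AET function, *Optimization* (2026). https://doi.org/10.1080/02331934.2026.2642344
12. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
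13. B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.*, **62** (1996), 197–231.
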